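# Frequency-axis tangential interpolation with an a priori $H_\infty$ error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model reduction of stable MIMO systems by barycentric tangential interpolation on the imaginary axis, in the form studied by Jonas and Bamieh. Their iteration preserves stability but has no bound on the true error. We show that its maximum-error version can fail at every order below the full one, on a complex scalar system that is arbitrarily close to first order. We then change two steps: the weights receive a Riccati correction, and each new frequency is drawn at random from a level set of a residual.

Let the system have $p$ outputs, and let $\tau_k>0$ be the sum of its Hankel singular values beyond the $k$th. With a suitable regularization parameter, $m=\lceil 2pk\log(e+\tau_0/\tau_k)\rceil$ iterations followed by a pruning pass give a stable interpolant of order $2pk$. With probability at least $1-\delta$, its $H_\infty$ error is at most an absolute constant times $m^5\tau_k/\delta$. This is the balanced truncation bound for order $k$, up to a factor that does not depend on the state dimension, the pole locations or the realization.

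## I. Introduction

Balanced truncation and rational interpolation are two standard tools for reducing linear systems. The first comes with a guarantee: the model of order $k$ is stable, and its $H_\infty$ error is at most twice the sum of the discarded Hankel singular values [2], [3]. Interpolatory methods [4] reproduce the frequency response exactly at selected points. Adaptive ones, such as the AAA algorithm [5], build the model one point at a time without knowing its poles in advance. Their accuracy is often comparable to that of balanced truncation, but it is much harder to guarantee.

Several parts of such a guarantee are available. Gugercin [6] obtains stability from a Gramian-weighted Krylov projection, and Bradde et al. [7] enforce it in AAA through semidefinite constraints. Bělík, Chen and Narayan [8] select frequencies by a reduced basis method and invoke the theory of weak greedy algorithms [9]. That theory compares the error with a Kolmogorov width, and its application assumes a dissipative realization whose conditioning enters the constants. Gilles and Wilber [10] choose support points by random pivoting in a Loewner matrix, with bounds on the matrix approximation error. Convex relaxation gives $H_\infty$ suboptimality bounds [11], but it is not an adaptive interpolation method.

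The closest work is that of Jonas and Bamieh [1]. They choose the weights of a tangential barycentric interpolant by minimizing a linearized $L_2$ error, which has a closed form in terms of a Gramian. They prove that the model is stable and that the linearized error does not increase. They also observe accuracy similar to balanced truncation in experiments, and leave upper bounds on the true $L_2$ and $L_\infty$ errors open.

In this paper we ask whether an iteration of their type can be guaranteed to converge in $H_\infty$ at a rate set by the Hankel singular values alone. We know of no earlier adaptive frequency-axis interpolation method with such a guarantee for all stable systems. Our contributions are the following.

- A family of complex scalar systems on which the maximum-error iteration of [1] fails at every order below $n$, although a first-order model is arbitrarily accurate (Theorem 3).
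- Weights, given by one Riccati equation of the reduced size, that yield stability, interpolation and a bound on the true $H_\infty$ error for any rank-one data at distinct frequencies (Theorem 2). For a fixed iteration budget, the bound does not increase as data are added (Corollary 2).
- A randomized selection rule with which these weights attain, at order $2pk$, the balanced truncation bound for order $k$ up to a factor polynomial in the number of iterations (Theorem 1 and Corollary 1). A real-valued version has the same order.

Section II states the main results, and Section III collects the realizations. Section IV constructs the weights. Section V treats the selection of the data and proves the main theorem. Three longer proofs are in the Appendix.

## II. Problem formulation and main results

**Notation 1.** The system $G(s)=D+C(sI-A)^{-1}B$ is nonconstant, with $n$ states, $p$ outputs and $q$ inputs. The matrix $A$ is Hurwitz, and complex entries are allowed. The Hankel singular values are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros, and $\tau_k:=\sum_{i>k}\sigma_i$.

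**Notation 2.** A data set consists of triples $(\omega_l,U_l,\rho_l)$, $l=1,\dots,r$, with distinct frequencies $\omega_l\in\mathbb R$, unit directions $U_l\in\mathbb C^p$ and bandwidths $\rho_l>0$. We put $\mathcal A:=\operatorname{diag}(j\omega_l)$. The matrices $\mathcal B$ and $\mathcal C$ have rows $U_l^*$ and $U_l^*C(j\omega_lI-A)^{-1}$, respectively.

For weights $W=[W_1\ \cdots\ W_r]\in\mathbb C^{p\times r}$, the interpolant of [1] is $R=M^{-1}N$, where
$$
M(s)=I+\sum_{l}\frac{W_lU_l^*}{s-j\omega_l},\qquad
N(s)=D+\sum_l\frac{W_lU_l^*G(j\omega_l)}{s-j\omega_l}. \tag{1}
$$
The bandwidths are used only in choosing $W$.

Algorithm 1 in Section V takes an iteration count $m$ and a regularization parameter $\varepsilon>0$. It adds $m$ triples one at a time and then removes them one at a time, producing models $R_m,\dots,R_1$ of the form (1). It computes neither the poles nor the Hankel singular values of $G$.

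**Theorem 1.** *There is an absolute constant $c_1$ such that the following holds for every $G$ as in Notation 1.*

*(a) Almost surely, each $R_r$ has a stable realization with $r$ states and satisfies $U_l^*R_r(j\omega_l)=U_l^*G(j\omega_l)$ at its $r$ triples.*

*(b) Let $k\ge1$ and $0<\delta<1$ satisfy*
$$
m\ge 2pk,\qquad \varepsilon\ge c_1mk\,\tau_k/\delta. \tag{2}
$$
*Then, with probability at least $1-\delta$, for all $r$ with $2pk\le r\le m$,*
$$
\|G-R_r\|_\infty\le 200\,m^3\kappa\,\varepsilon,\qquad
\kappa:=\Big(1+\frac{c_1m\tau_0}{\delta\varepsilon}\Big)^{2pk/m}. \tag{3}
$$

The integer $k$ is not an input. The theorem applies to any $k$ for which the chosen $m$ and $\varepsilon$ satisfy (2).

**Corollary 1.** *Let $k\ge1$, $0<\delta<1$, and $\tau>0$ with $\tau\ge\tau_k$. Take $m=\lceil 2pk\log(e+\tau_0/\tau)\rceil$ and $\varepsilon=c_1mk\tau/\delta$. Then, with probability at least $1-\delta$,*
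$$
\|G-R_{2pk}\|_\infty\le 100\,e\,c_1\,m^5\,\tau/\delta .
$$

*Proof.* Condition (2) holds, $\kappa\le e$, and $k\le m/2$. ∎

For example, suppose that $\tau_k\le c\,e^{-ak^\gamma}$ for all $k\ge0$, with $a,\gamma>0$. For fixed $p$ and $\delta$, Corollary 1 gives an error of at most $c\,e^{-(a-o(1))k^\gamma}$ at order $2pk$, uniformly in $n$. Applying the results to $G^{\mathsf T}$ gives right-tangential interpolants with $q$ in place of $p$.

## III. State space realizations

Subtracting $D$ from $G$ subtracts $D$ from $R$, so we assume $D=0$ from now on. Let
$$
\mathcal M(s):=\begin{bmatrix}I\\ (sI-\mathcal A)^{-1}\mathcal B\end{bmatrix},\qquad A_r:=\mathcal A-\mathcal BW,
$$
so that $M=[I\ \ W]\,\mathcal M$. As in [1], the matrix inversion lemma gives
$$
R=W(sI-A_r)^{-1}\mathcal CB,\qquad
\mathcal MM^{-1}=\begin{bmatrix}I-W(sI-A_r)^{-1}\mathcal B\\ (sI-A_r)^{-1}\mathcal B\end{bmatrix}. \tag{4}
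$$

### A. The time-weighted norm

For stable, strictly proper rational systems $F_1,F_2$ with impulse responses $f_1,f_2$, define the real inner product
$$
\langle F_1,F_2\rangle:=\operatorname{Re}\int_0^\infty t\,\operatorname{tr}\big(f_1(t)f_2(t)^*\big)\,dt .
$$
The associated norm $\|F\|_T$ is the Hilbert–Schmidt norm of the Hankel operator of $F$. Unlike the $L_2$ norm, it is unchanged by a rescaling of frequency.

Let $\nu(F)$ be the sum of the Hankel singular values of $F$. The bound $\|F\|_\infty\le2\nu(F)$ of [2], [3] and the Cauchy–Schwarz inequality give
$$
\|F\|_\infty\le2\sqrt{\deg F}\,\|F\|_T,\qquad
\|F\|_+:=\|F\|_T+\|F\|_\infty\le3\nu(F), \tag{5}
$$
where $\deg$ is the McMillan degree. If
$$
A\Theta+\Theta A^*+BB^*=0,\qquad A\Theta_2+\Theta_2A^*+\Theta=0, \tag{6}
$$
then $\|Y(sI-A)^{-1}B\|_T^2=\operatorname{tr}(Y\Theta_2Y^*)$ for every $Y$.

### B. Denominators and their cost

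The divided difference of $F$ at a frequency $\omega$ is
$$
F_\omega(s):=\frac{F(s)-F(j\omega)}{s-j\omega}.
$$
It can be realized with the same state and input matrices as $F$. In particular,
$$
G_\omega=-C(j\omega I-A)^{-1}(sI-A)^{-1}B .
$$

A *denominator* is a function $\Phi=L\mathcal M$, where $L=[L_0\ L_1\ \cdots\ L_r]$ has any number of rows. Here $L_0$ has $p$ columns and each other $L_l$ has one. We write
$$
F[\Phi]:=L_0F+\sum_lL_lU_l^*F_{\omega_l}.
$$
The poles of $\Phi F-F[\Phi]$ lie on the imaginary axis. Hence $F[\Phi]$ is the *stable part* of $\Phi F$, that is, the sum of its principal parts in the open left half-plane. For the denominator $M$ we recover the linearized error:
$$
G[M]=MG-N=M(G-R). \tag{7}
$$

The *cost* of $\Phi$ is
$$
J(\Phi):=\|G[\Phi]\|_T^2+\varepsilon^2\Big(\|L_0\|_F^2+\sum_l\frac{\|L_l\|^2}{\rho_l^2}\Big)=\operatorname{tr}(LXL^*),
$$
where
$$
X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix}:=
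\begin{bmatrix}C\\-\mathcal C\end{bmatrix}\Theta_2\begin{bmatrix}C\\-\mathcal C\end{bmatrix}^*
+\varepsilon^2\operatorname{diag}(I_p,\rho_1^{-2},\dots,\rho_r^{-2})\succ0 .
$$

## IV. Weight optimization

By (7), a small linearized error gives a small true error when $M^{-1}$ is under control. Minimizing the cost alone does not provide this control, so we correct the minimizer. Let
$$
W^{\rm ls}:=-X_{12}X_{22}^{-1},\qquad \Gamma:=X_{11}-X_{12}X_{22}^{-1}X_{21}\succ0,\qquad A_0:=\mathcal A-\mathcal BW^{\rm ls}.
$$
With $\Theta$ in place of $\Theta_2$ and $\varepsilon=0$, the matrix $W^{\rm ls}$ would be the weight matrix of [1].

The pair $(A_0,\mathcal B)$ is controllable, because the $\omega_l$ are distinct and the rows of $\mathcal B$ are nonzero. Hence the Riccati equation
$$
A_0^*P+PA_0-P\mathcal B\Gamma\mathcal B^*P+X_{22}^{-1}=0 \tag{8}
$$
has a unique stabilizing solution $P=P^*$. We choose
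$$
W:=W^{\rm ls}+\Gamma\mathcal B^*P,\qquad \widehat M:=\Gamma^{-1/2}M. \tag{9}
$$

### A. Stability and interpolation

The first step of the next proof is Kalman's return difference identity [12]. The idea of optimizing a squared denominator and then taking its spectral factor is also used in [11].

**Theorem 2.** *For any data as in Notation 2 and any $\varepsilon>0$, the weights (9) have the following properties.*

*(a) $A_r$ is Hurwitz, and $U_l^*R(j\omega_l)=U_l^*G(j\omega_l)$ for every $l$.*

*(b) Every denominator $\Psi$ satisfies $\Psi^*\Psi\preceq J(\Psi)\,\widehat M^*\widehat M$ on the imaginary axis away from the points $j\omega_l$.*

*(c) $J(\widehat M)\le r+p$.*

*Proof.* Fix $\omega\notin\{\omega_l\}$ and $u\in\mathbb C^p$. Put $x=(j\omega I-\mathcal A)^{-1}\mathcal Bu$ and $u'=u+W^{\rm ls}x$. The Schur complement formula gives
$$
u^*\mathcal M^*X^{-1}\mathcal Mu=x^*X_{22}^{-1}x+u'^*\Gamma^{-1}u'.
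$$
Since $j\omega x=A_0x+\mathcal Bu'$, we also have
$$
0=x^*(A_0^*P+PA_0)x+2\operatorname{Re}(x^*P\mathcal Bu').
$$
Add these equations and use (8). The right side becomes $(u+Wx)^*\Gamma^{-1}(u+Wx)$. Therefore
$$
\widehat M^*\widehat M=\mathcal M^*X^{-1}\mathcal M\quad\text{on the imaginary axis.} \tag{10}
$$

(a) The matrix $A_r=A_0-\mathcal B\Gamma\mathcal B^*P$ is Hurwitz because $P$ is stabilizing. By (4), $U_l^*M^{-1}(s)$ equals $s-j\omega_l$ times the $l$th row of $(sI-A_r)^{-1}\mathcal B$. It therefore vanishes at $j\omega_l$, and (7) gives the interpolation condition.

(b) If $\Psi=L\mathcal M$, then $L^*L\preceq\operatorname{tr}(LXL^*)X^{-1}$. Apply (10).

(c) The denominator $\Phi:=X^{-1/2}\mathcal M$ has cost $r+p$. We show that $J(\widehat M)\le J(\Phi)$.

By (4) and (10), $Q:=\Phi\widehat M^{-1}$ is stable and proper, and $Q^*Q=I$ on the axis. Thus $\widehat M=Q^\sim\Phi$, where $Q^\sim(s):=Q(-\bar s)^*$ has no poles in the closed left half-plane. The constant term and residues of $\widehat M$ are those of $\Phi$ multiplied by the contractions $Q(\infty)^*$ and $Q(j\omega_l)^*$. Hence the $\varepsilon^2$ term of the cost does not increase.

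Next, $Q^\sim(\Phi G-G[\Phi])$ has no poles in the open left half-plane. So $G[\widehat M]$ is the stable part of $Q^\sim G[\Phi]$. In the time domain, $Q^\sim$ is an anticausal contraction on $L_2(\mathbb R)$: its output on $(t,\infty)$ depends only on its input on $(t,\infty)$. The impulse responses $\hat g$ of $G[\widehat M]$ and $g$ of $G[\Phi]$ therefore satisfy
$$
\int_t^\infty\|\hat g\|_F^2\le\int_t^\infty\|g\|_F^2\qquad(t\ge0).
$$
Integrating over $t$ gives $\|G[\widehat M]\|_T\le\|G[\Phi]\|_T$. ∎

### B. A monotone bound on the true error

In Theorem 2(b), the competitor $\Psi$ need not have a stable inverse. We can therefore obtain one from an unconstrained real least-squares problem.

**Problem 1.** With $f_l:=\rho_lU_lU_l^*G_{\omega_l}$, compute
$$
\beta^2:=\min_{v\in\mathbb R^r}\Big\|G+\sum_lv_lf_l\Big\|_T^2+\varepsilon^2\|v\|^2 .
$$

The minimizer solves $Kv=-(\langle f_l,G\rangle)_l$, where
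$$
K:=(\langle f_l,f_i\rangle)_{l,i}+\varepsilon^2I .
$$
The number $\beta$ is positive, and it does not increase when a triple is added.

**Corollary 2.** *With the weights (9),*
$$
\|G-R\|_\infty\le\sqrt{\beta^2+p\varepsilon^2}\;\|G[\widehat M]\|_\infty\le2\sqrt{n(r+p)(\beta^2+p\varepsilon^2)}. \tag{11}
$$
*In particular, for fixed $\varepsilon$ and nested data sets of size at most $m$, the quantity $2\sqrt{n(m+p)(\beta^2+p\varepsilon^2)}$ is a non-increasing upper bound on the error.*

*Proof.* For the minimizer $v$, the denominator
$$
\Psi=I+\sum_l\frac{v_l\rho_lU_lU_l^*}{s-j\omega_l}
$$
has cost $\beta^2+p\varepsilon^2$. On the axis, $\Psi-I$ is skew-Hermitian, so $\Psi^*\Psi\succeq I$. Theorem 2(b) gives $\|\widehat M^{-1}\|_\infty^2\le\beta^2+p\varepsilon^2$, and (7) gives $G-R=\widehat M^{-1}G[\widehat M]$. The last inequality in (11) follows from (5) and Theorem 2(c). ∎

The factor $\sqrt n$ in (11) is replaced by a multiple of $\sqrt k$ in the proof of Theorem 1.

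## V. Interpolation point selection

### A. The maximum-error strategy

For a scalar system, the basic iteration of [1] starts from $R^{(0)}=0$. It takes $\omega_i$ to be a maximizer of $|G-R^{(i-1)}|$ on the axis, and then chooses the weights that minimize $\|G+\sum_{l\le i}W_lG_{\omega_l}\|_2$. We omit the rank refinement step of [1], since a scalar sample has only one singular value.

**Theorem 3.** *For every $n\ge2$ and $0<\zeta<1/4$, there is a stable scalar system with $n$ states and complex coefficients such that $\tau_1\le\zeta$, the first $n-1$ maximizers in this iteration are unique, and*
$$
\|G-R^{(i)}\|_\infty\ge\tfrac12-2\zeta\qquad(0\le i\le n-1).
$$

The proof is in the Appendix. A tiny, narrow resonance attracts each maximizer and then dominates the divided difference there, so the new state is wasted. Random selection avoids such resonances. A similar advantage of random over greedy pivoting is known for matrices [10], [13].

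### B. The algorithm

For a measurable function $a\ge0$ on $\mathbb R$, write
$$
[a]:=\sup_{\theta>0}\theta\,\big|\{\omega:a(\omega)>\theta\}\big|,
$$
where $|\cdot|$ is Lebesgue measure. This weak $L_1$ quasi-norm satisfies $[a+a']\le2[a]+2[a']$.

Let $E=G+\sum_lv_lf_l=C_E(sI-A)^{-1}B$ be the optimal residual in Problem 1. Then $\|E\|_T\le\beta$, and the normal equations give $\langle G,E\rangle=\beta^2$. With $\operatorname{Herm}Y:=(Y+Y^*)/2$, define
$$
S(\omega):=-\operatorname{Herm}\big(C(j\omega I-A)^{-1}\Theta_2C_E^*\big).
$$
For every Hermitian $p\times p$ matrix $Z$,
$$
\langle ZG_\omega,E\rangle=\operatorname{tr}\big(ZS(\omega)\big). \tag{12}
$$
The function $S$ is bounded, rational and $O(1/|\omega|)$. It is not zero, because the principal value of $\int\operatorname{tr}S\,d\omega$ is $-\pi\beta^2$. Hence $0<[\,\|S\|\,]<\infty$, where $\|\cdot\|$ is the spectral norm.

**Algorithm 1.** *Input:* $G$, $m$, $\varepsilon$.

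1. Solve (6), and start from the empty data set.
2. For $l=1,\dots,m$:
   - Solve Problem 1 and form $S$.
   - Choose $\theta>0$ so that $\Omega=\{\omega:\|S(\omega)\|>\theta\}$ satisfies $\theta|\Omega|\ge\frac12[\,\|S\|\,]$.
   - Draw $\omega_l$ uniformly from $\Omega$, and set $\rho_l=|\Omega|$.
   - Choose a unit vector $U_l$ with $|U_l^*S(\omega_l)U_l|=\|S(\omega_l)\|$, and add the triple.
3. For $r=m,\dots,1$:
   - Let $R_r$ be the interpolant of the current data with the weights (9).
   - Solve Problem 1, and remove a triple that minimizes $v_l^2/(K^{-1})_{ll}$.

Non-unique choices are made by any fixed measurable rule. The set $\Omega$ is a finite union of bounded intervals, and the frequencies are almost surely distinct. Theorem 1(a) thus follows from Theorem 2(a).

### C. Two lemmas

The analysis rests on two facts, both proved in the Appendix. The first says that divided differences are large only on small sets.

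**Lemma 1.** *There is an absolute constant $c_0\ge1$ such that every stable, strictly proper rational $F$ satisfies*
$$
\big[\,\omega\mapsto\|F_\omega\|_+\,\big]\le c_0\,\nu(F).
$$

The second expresses a low-order system exactly through its divided differences, at frequencies where a prescribed function is not too large.

**Lemma 2.** *Let $k\ge1$, let $F$ be stable and strictly proper with $\deg F\le k$, and let $0<[a]<\infty$. There are $x_1,\dots,x_{2k}\in\mathbb R$ and $w_1,\dots,w_{2k}>0$ such that*
$$
F+\sum_iw_iF_{x_i}=0,\qquad \sum_iw_i\,a(x_i)\le\ell_k[a],\qquad \ell_k:=6k\log(ek).
$$

### D. Performance across iterations

Put $c_1:=15c_0$ and $d:=2pk$, and assume (2) for the rest of this section.

By the Hankel-norm approximation theorem [3], $G=\widehat G+\Delta$, where $\widehat G$ is stable and strictly proper, $\deg\widehat G\le k$, and $\Delta$ has Hankel norm $\sigma_{k+1}$. Weyl's inequality gives $\sigma_{i+k}(\Delta)\le\sigma_i$. Therefore
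$$
\eta:=\nu(\Delta)\le2k\sigma_{k+1}+\tau_k\le3k\tau_k,\qquad\text{so that}\qquad 5c_0m\eta/\delta\le\varepsilon. \tag{13}
$$
This splitting is used only in the analysis.

**Lemma 3.** *With probability at least $1-\delta$, the $m$ triples satisfy*
$$
\|\Delta\|_+^2+\sum_l\rho_l^2\|\Delta_{\omega_l}\|_+^2\le\varepsilon^2,\qquad
\sum_l\|f_l\|_T^2\le(c_1m\tau_0/\delta)^2. \tag{14}
$$

*Proof.* Fix a deterministic function $a\ge0$, and let $t_l=\rho_la(\omega_l)$. Given the earlier draws,
$$
\Pr(t_l>y)=\frac{|\Omega\cap\{a>y/\rho_l\}|}{\rho_l}\le\frac{[a]}{y}.
$$
Hence $\mathbb E\min(t_l^2,y^2)\le2[a]y$, and
$$
\Pr\Big(\sum_lt_l^2>y^2\Big)\le y^{-2}\sum_l\mathbb E\min(t_l^2,y^2)\le\frac{2m[a]}{y}.
$$
So $\sum_lt_l^2\le(4m[a]/\delta)^2$ with probability at least $1-\delta/2$.

Apply this to $a(\omega)=\|\Delta_\omega\|_+$ and to $a(\omega)=\|G_\omega\|_+$, using Lemma 1. By (5) and (13), the first sum in (14) is then at most $9\eta^2+(4c_0m\eta/\delta)^2\le\varepsilon^2$. The second is at most $(4c_0m\tau_0/\delta)^2$. ∎

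**Lemma 4.** *Suppose (14) holds, and take any subset of the $m$ triples.*

*(a) The eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$ of $K-\varepsilon^2I$ satisfy $\sum_{i>d}\mu_i\le\varepsilon^2$.*

*(b) Every denominator satisfies $\|G[\Phi]\|_\infty\le4\sqrt{k\,J(\Phi)}$.*

*Proof.* Let $(\widehat A,\widehat B,\widehat C)$ be a stable realization of $\widehat G$ with $k$ states.

(a) The systems $\rho_lU_lU_l^*\widehat G_{\omega_l}$ lie in the space
$$
\{Y(sI-\widehat A)^{-1}\widehat B:\ Y\in\mathbb C^{p\times k}\},
$$
whose real dimension is at most $d$. By (14), their squared distances from the $f_l$ sum to at most $\varepsilon^2$. The claim follows from the Eckart–Young theorem.

(b) The Cauchy–Schwarz inequality and (14) give $\|\Delta[\Phi]\|_+\le J(\Phi)^{1/2}$. Since $\deg\widehat G[\Phi]\le k$, (5) gives
$$
\|G[\Phi]\|_\infty\le2\sqrt k\,\big(\|G[\Phi]\|_T+\|\Delta[\Phi]\|_T\big)+\|\Delta[\Phi]\|_\infty\le4\sqrt{k\,J(\Phi)}.\qquad∎
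$$

Let $\beta_l$ and $K_l$ refer to the first $l$ triples, with $\det K_0=1$. The next result shows that a large residual forces $\det K_l$ to grow. Comparing upper and lower bounds on a determinant in this way follows the analysis of greedy algorithms in [9].

**Lemma 5.** *If (14) holds, then $\beta_m\le39\,pk\log(ek)\,\kappa\varepsilon$.*

*Proof.* Work in the direct sum of $\mathbb R^m$ and the real inner product space of Section III-A. Then $K_m$ is the Gram matrix of the vectors $(\varepsilon\mathbf e_l,f_l)$. Let $h_l$ be the distance from the $l$th vector to the span of the earlier ones. We have $h_l\ge\varepsilon$ and $h_l^2=\det K_l/\det K_{l-1}$.

Let $v$, $E$, $S$ and $\beta=\beta_{l-1}$ be the quantities used in the $l$th draw. The vector $(\varepsilon v,E)$ has norm $\beta$ and is orthogonal to the first $l-1$ vectors. By (12), its inner product with the $l$th has modulus $\rho_l\|S(\omega_l)\|\ge\theta|\Omega|$. Hence
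$$
[\,\|S\|\,]\le2\beta h_l .
$$

Apply Lemma 2 to $\widehat G$ with
$$
a(x)=p\|S(x)\|+\beta\|\Delta_x\|_T .
$$
By Lemma 1, $[a]\le4p\beta h_l+2c_0\beta\eta$. The resulting nodes and weights satisfy
$$
G=\Delta+\sum_iw_i\Delta_{x_i}-\sum_iw_iG_{x_i}.
$$
Take the inner product with $E$, and use (12) with $Z=I$. This gives
$$
\beta^2\le\beta\eta+\sum_iw_ia(x_i)\le\beta\eta+\ell_k\,(4p\beta h_l+2c_0\beta\eta).
$$
By (13), $(1+2c_0)\eta\le\varepsilon\le h_l$. Therefore
$$
\beta_m\le\beta_{l-1}\le5p\ell_k\,h_l\qquad(l=1,\dots,m).
$$
Taking the geometric mean gives $\beta_m\le5p\ell_k(\det K_m)^{1/(2m)}$.

To bound the determinant, use (14) for each of $\mu_1,\dots,\mu_d$ and Lemma 4(a) for the remaining eigenvalues:
$$
\det K_m=\varepsilon^{2m}\prod_i\Big(1+\frac{\mu_i}{\varepsilon^2}\Big)\le e\,\varepsilon^{2m}\Big(1+\frac{c_1m\tau_0}{\delta\varepsilon}\Big)^{2d}.
$$
Since $m\ge2$ and $30e^{1/4}<39$, the claim follows. ∎

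The pruning pass is a form of backward elimination; compare [14].

**Lemma 6.** *If (14) holds, every data set of size $r\ge d$ in step 3 of Algorithm 1 has $\beta\le2\sqrt m\,\beta_m$.*

*Proof.* Consider a set of size $d+t$ with $t\ge1$. Removing the $l$th triple imposes $v_l=0$ in Problem 1, which increases $\beta^2$ by $v_l^2/(K^{-1})_{ll}$. The smallest such increase is at most
$$
\frac{\|v\|^2}{\operatorname{tr}K^{-1}}\le\frac{\beta^2}{\varepsilon^2\operatorname{tr}K^{-1}}.
$$
By Lemma 4(a) and the Cauchy–Schwarz inequality,
$$
\varepsilon^2\operatorname{tr}K^{-1}\ge\sum_{i=d+1}^{d+t}\frac1{1+\mu_i/\varepsilon^2}\ge\frac{t^2}{t+1}.
$$
One removal therefore multiplies $\beta^2$ by at most $(1+1/t)(1+1/t^2)$. The product of these factors over $1\le t\le m-d$ is at most $(m-d+1)\sinh(\pi)/\pi\le4m$. ∎

*Proof of Theorem 1(b).* By Lemma 3, it suffices to prove (3) when (14) holds. For $d\le r\le m$, Lemmas 5 and 6 give
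$$
\sqrt{\beta^2+p\varepsilon^2}\le79\sqrt m\,pk\log(ek)\,\kappa\varepsilon .
$$
Lemma 4(b) and Theorem 2(c) give
$$
\|G[\widehat M]\|_\infty\le4\sqrt{k(r+p)}\le4\sqrt{3km/2}.
$$
Substituting both into the first inequality of (11) yields
$$
\|G-R_r\|_\infty\le400\,m\cdot pk\cdot\sqrt k\log(ek)\cdot\kappa\varepsilon .
$$
Finally, $pk\le m/2$ and $\sqrt k\log(ek)\le2k\le m$. ∎

### E. The real-valued case

Suppose $G$ is real. Let each selected triple stand for the pair $(\omega_l,U_l,\rho_l)$, $(-\omega_l,\overline U_l,\rho_l)$, and compute the weights (9) from all these triples. In Problem 1, replace $f_l$ by the system whose impulse response is the real part of that of $f_l$. Conjugation then only permutes the data, so uniqueness of $P$ shows that the interpolant has real coefficients.

The proofs change in four places.

- The residual $E$ is real, so the inner products $\langle f_l,E\rangle$ are unchanged by the replacement.
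- In Corollary 2, each term of $\Psi$ is split equally between $\pm\omega_l$. The cost is at most $\beta^2+p\varepsilon^2$.
- The approximant $\widehat G$ can be taken real [3], so the space in Lemma 4(a) has dimension at most $pk$. Lemmas 5 and 6 then hold with $d=pk$.
- The first sum in (14) at most doubles when it runs over both members of each pair. Doubling $c_1$ absorbs this.

Pruning to $pk$ pairs thus gives a real model of order $2pk$. Theorem 1(b) and Corollary 1 hold for it with $2c_1$ in place of $c_1$.

## VI. Discussion and conclusion

Adaptive interpolation on the frequency axis can be given an $H_\infty$ guarantee of the same kind as balanced truncation, for every stable system. Two changes to the iteration of [1] achieve this. The Riccati correction controls the inverse of the denominator, which turns a linearized error into a true one. Level-set sampling finds the frequency scales that matter while avoiding small, narrow resonances.

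The guarantee is for the modified algorithm. By Theorem 3, no bound of this form holds over all complex systems for the original maximum-error iteration. We have not determined whether the original weights admit one under a different selection rule.

The order $2pk$ and the factor $m^5$ are probably not sharp. In particular, we do not know whether the factor $p$ can be removed. The results assume exact arithmetic and count interpolation data, not operations. The algorithm still needs two Lyapunov solves and level-set computations of full size, so we claim no cost advantage over balanced truncation. We have not tested it numerically.

## Appendix

### Proof of Lemma 1

We use two classical inequalities.

- The uncentered Hardy–Littlewood maximal function $u^\star$ of $u\in L_1(\mathbb R)$ satisfies $[u^\star]\le2\|u\|_{L_1}$.
- If $u$ is integrable with values in a Hilbert space, its Hilbert transform $\tilde u$ satisfies $[\,\|\tilde u\|\,]\le c\int\|u\|$. The constant $c$ is absolute and does not depend on the space [15].

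The use of the second inequality for dissipative resolvents goes back to Naboko; see [16].

Take a minimal balanced realization of $F$, denoted in this proof by $(A,B,C)$. Both Gramians equal $\Sigma\succ0$, and $\operatorname{tr}\Sigma=\nu(F)$.

*The $H_\infty$ norm.* Since $F'(s)=-C(sI-A)^{-2}B$, the Cauchy–Schwarz inequality gives
$$
\int\|F'(jx)\|\,dx\le\int\|C(jxI-A)^{-1}\|_F\,\|(jxI-A)^{-1}B\|_F\,dx\le2\pi\nu(F).
$$
The value $F_\omega(jx)$ is the average of $F'$ between $j\omega$ and $jx$. So $\|F_\omega\|_\infty$ is at most the maximal function of $\|F'(j\,\cdot)\|$ at $\omega$. Hence $[\,\|F_\omega\|_\infty]\le4\pi\nu(F)$.

*The time-weighted norm.* The Hankel operator of $F_\omega$ is $-\mathcal O(j\omega I-A)^{-1}\mathcal R$, where $\mathcal O$ and $\mathcal R$ are the observability and reachability operators. Since $\mathcal O^*\mathcal O=\mathcal R\mathcal R^*=\Sigma$,
$$
\|F_\omega\|_T=\|Z(j\omega)\|_F,\qquad Z(s):=\Sigma^{1/2}(sI-A)^{-1}\Sigma^{1/2}.
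$$
Adding the two Lyapunov equations gives $(A+A^*)\Sigma+\Sigma(A+A^*)\preceq0$. As $\Sigma\succ0$, this implies $A+A^*\preceq0$. Consequently
$$
Y(\omega):=\operatorname{Herm}Z(j\omega)=-\tfrac12\Sigma^{1/2}(j\omega I-A)^{-1}(A+A^*)(j\omega I-A)^{-*}\Sigma^{1/2}\succeq0,
$$
and $\int\|Y\|_F\le\int\operatorname{tr}Y=\pi\nu(F)$.

The entries of $Z$ lie in $H_2$, and those of $Z^*$ lie in its orthogonal complement. Hence $Z=Y\pm j\tilde Y$, with the sign fixed by the convention for the Hilbert transform. The second inequality above bounds $[\,\|F_\omega\|_T]$ by an absolute multiple of $\nu(F)$. Combining the two estimates proves the lemma. ∎

### Proof of Lemma 2

The nodes and weights come from two Clark measures [17], and the averaging step is the finite case of Aleksandrov's disintegration theorem [18]. We give a direct argument.

Scale $a$ so that $[a]=1$. Take a stable realization of $F$ with $k$ states and eigenvalues $\lambda_1,\dots,\lambda_k$, and put
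$$
b(s)=\prod_i\frac{s+\bar\lambda_i}{s-\lambda_i},\qquad
\varphi(x)=-\frac{b'(jx)}{b(jx)}=\sum_i\varphi_i(x),\qquad
\varphi_i(x)=\frac{2|\operatorname{Re}\lambda_i|}{|jx-\lambda_i|^2}.
$$
We have $b(\infty)=1$, and $|b(s)|=1$ at a finite point exactly when $s$ is imaginary. The argument of $b(jx)$ decreases at the rate $\varphi(x)>0$, by $2\pi k$ in total. For $|\alpha|=1$ and $\alpha\ne\pm1$, partial fractions therefore give
$$
\psi(s):=\frac{\alpha}{\alpha-b(s)}+\frac{\bar\alpha}{\bar\alpha-b(s)}=1+\sum_{i=1}^{2k}\frac{w_i}{s-jx_i},\qquad w_i=\frac1{\varphi(x_i)},
$$
where the $x_i$ are the solutions of $b(jx)\in\{\alpha,\bar\alpha\}$.

The function $\psi$ vanishes at each $\lambda_i$ to at least its multiplicity. So the stable part of $\psi F$ is zero, which means $F+\sum_iw_iF_{x_i}=0$.

It remains to choose $\alpha$. Let
$$
V(\alpha)=\sum_{b(jx)=\alpha}\frac{a(x)}{\varphi(x)},\qquad t=3k\log(ek).
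$$
For $\alpha$ uniform on the unit circle, a change of variables gives
$$
\mathbb E\min(V,t)\le\frac1{2\pi}\int\min(a,t\varphi)\,dx\le\frac1{2\pi}\sum_i\int\min(a,t\varphi_i)\,dx .
$$
Write $u=|\operatorname{Re}\lambda_i|$. The set $\{t\varphi_i>y\}$ has measure at most $\sqrt{8ut/y}$, and it is empty for $y\ge2t/u$. The set $\{a>y\}$ has measure at most $1/y$. Splitting at $y_0=1/(8ut)$,
$$
\int\min(a,t\varphi_i)\,dx\le\int_0^{y_0}\sqrt{\frac{8ut}{y}}\,dy+\int_{y_0}^{2t/u}\frac{dy}y=2+2\log(4t).
$$
Since $1+\log(4t)\le3.5\log(ek)$, Markov's inequality gives
$$
\Pr(V\ge t)\le\frac{k(1+\log4t)}{\pi t}\le\frac{3.5}{3\pi}<\frac12 .
$$
Hence some $\alpha\neq\pm1$ has both $V(\alpha)<t$ and $V(\bar\alpha)<t$. For this $\alpha$, $\sum_iw_ia(x_i)<2t=\ell_k$. ∎

### Proof of Theorem 3

We use two facts from Theorem 6 of [1] and its proof. They hold for the weights of [1] whenever the $L_2$ Gram matrix $\mathcal C\Theta\mathcal C^*$ of the divided differences is invertible.

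- Every eigenvalue of $A_r$ lies in the closed left half-plane, and every left eigenvector of an imaginary eigenvalue annihilates $\mathcal CB$.
- If $A_r$ is Hurwitz, then $\mathcal C\Theta\mathcal C^*$ is the controllability Gramian of (4). Hence $\|R\|_2=\|\sum_lW_lG_{\omega_l}\|_2$.

By induction on $i$, we construct
$$
G(s)=\frac1{s+1}+\sum_{l=1}^i\frac{\alpha_lu_l}{s-jx_l+u_l},\qquad u_l>0,\qquad\sum_l|\alpha_l|<\zeta,
$$
with the following properties in each of the first $i$ iterations. The squared error modulus has a unique maximizer, with negative second derivative. The Gram matrix is invertible, $A_r$ is Hurwitz, and $\|R^{(l)}\|_2<\zeta$.

These properties give $|R^{(l)}(1)|\le\|R^{(l)}\|_2<\zeta$, and so
$$
|G(1)-R^{(l)}(1)|\ge\tfrac12-2\zeta\qquad(0\le l\le i).
$$
Weyl's inequality gives $\tau_1\le\sum_l|\alpha_l|/2$. The case $i=n-1$ is therefore the theorem, and the case $i=0$ is trivial.

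*The perturbation.* Suppose the properties hold for $i$. Let $x$ maximize the modulus of $E=G-R^{(i)}\neq0$ on the axis. Since $E$ vanishes at $j\omega_1,\dots,j\omega_i$, the point $x$ is none of the earlier maximizers. The gaps
$$
\|G-R^{(l)}\|_\infty-|(G-R^{(l)})(jx)|\qquad(l<i)
$$
are therefore positive.

Choose $\alpha\ne0$ with the phase of $E(jx)$, and with modulus smaller than these gaps and than $\zeta-\sum_l|\alpha_l|$. Add to $G$ the term
$$
g(s)=\frac{\alpha u}{s-jx+u},
$$
and let $u\downarrow0$. The modulus of $g$ is at most $|\alpha|$ on the axis. Moreover, $g$ tends to zero in $H_2$ and uniformly outside every complex neighborhood of $jx$. Its divided difference is $g_\omega=-g/(j\omega-jx+u)$, which tends to zero in $H_2$ when $\omega$ stays away from $x$.

*The first $i$ iterations.* Consider these in turn. The gaps keep each maximizer away from $x$, so it converges to the unperturbed one. Convergence of two derivatives keeps it unique and nondegenerate. The samples, Gram matrices, weights and realizations then converge as well. All the listed properties persist for small $u$, and the error after $i$ iterations is $E+g+o(1)$ in $H_\infty$.

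*The next maximizer.* Put $\omega=x+u\xi$. For $|\xi|\ge1$, the error modulus is at most $|E(jx)|+|\alpha|/\sqrt2+o(1)$. For $|\xi|\le1$, its square converges with two derivatives to
$$
\Big|E(jx)+\frac\alpha{1+j\xi}\Big|^2=|E(jx)|^2+\frac{2|\alpha||E(jx)|+|\alpha|^2}{1+\xi^2}.
$$
So the next maximizer is unique and nondegenerate, and $\omega_{i+1}=x+o(u)$.

*The next weights.* The divided difference at $\omega_{i+1}$ has $H_2$ norm asymptotic to $|\alpha|/\sqrt{2u}$. After normalization it equals $-g/\|g\|_2+o(1)$, which tends weakly to zero. The system and the first $i$ divided differences converge in norm. Hence the normalized Gram matrix has an invertible block-diagonal limit, and the least-squares coefficient of the new normalized vector tends to zero. The new weight vector therefore tends to $[W\ \ 0]$, where $W$ is the unperturbed weight vector of $R^{(i)}$. The $H_2$ norm of the optimal combination of the $i+1$ divided differences tends to $\|R^{(i)}\|_2<\zeta$.

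*Stability.* It remains to show that the new state matrix is Hurwitz for small $u$. The new state and input matrices converge to
$$
\begin{bmatrix}A_r&0\\-W&jx\end{bmatrix},\qquad\begin{bmatrix}\mathcal CB\\G(jx)+\alpha\end{bmatrix}.
$$
Suppose there were imaginary eigenvalues along a sequence $u\to0$. A limit of their unit left eigenvectors would be a left eigenvector for $jx$ that annihilates the limiting input matrix. Every left eigenvector for $jx$ is a multiple of
$$
\big[\,-W(jxI-A_r)^{-1}\quad 1\,\big],
$$
whose product with the input matrix is $E(jx)+\alpha\ne0$. This contradiction completes the induction. ∎
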